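# Mechanical Schrödinger Bridges at Small Noise: Optimal Transport under a Liouville Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A Schrödinger bridge steers a diffusion between assigned states at minimum Kullback–Leibler divergence from free motion. When the control may depend on the whole state, vanishing noise turns this problem into Monge–Kantorovich transport. A trap acting on an inertial particle, however, depends on position only. Sanders, Baldovin and Muratore-Ginanneschi studied this mechanical problem by a quadratic ansatz and a formal multiscale expansion.

We determine its leading-order cost at small noise and fixed horizon. The setting is the standard Langevin–Kramers dynamics in any dimension, with Maxwell–Boltzmann end states whose position densities are positive, continuous and of finite variance. The limit is a quadratic transport problem with an additional linear constraint that comes from Liouville's theorem. We prove the lower bound for all regular protocols, and construct potentials that attain it with a terminal error vanishing in total variation. The Wasserstein value is recovered exactly when the Brenier map nowhere compresses volume more than friction compresses phase space.

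For centered one-dimensional Gaussian end states of different widths and finite limit cost, quadratic potentials are strictly suboptimal in this limit. The loss factor is unbounded over the parameters. For expansions, the same holds at small positive noise when the terminal condition is replaced by a large relative entropy penalty.

## 1 Introduction

In 1931 Schrödinger asked for the most likely way in which a cloud of diffusing particles passes between two observed distributions [1]. The answer minimizes a relative entropy on path space, and hence the mean square of a steering force. Mikami [2] showed that the problem reduces to optimal mass transport as the noise disappears. Léonard [3] gave this limit the form of a $\Gamma$-convergence theorem, in which the final state is approached along a sequence. The theory extends to inertial particles if the force may depend on both position and momentum [4, 5].

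An optical trap or an electrostatic gate does not have this freedom: it exerts the same force on all particles at a given position. The optimality conditions then become non-local in momentum [6]. Sanders, Baldovin and Muratore-Ginanneschi [7] analyzed them in two ways. For Gaussian end states they found extremals with quadratic potentials, governed by a Lyapunov equation. For general end states they derived an expansion in a small parameter $\varepsilon$. It predicts the cost of an overdamped bridge, renormalized by a constant $A$ that depends on the horizon. The expansion is derived for long horizons and extrapolated to finite ones.

The recent work [8] applies both methods to a version with a terminal penalty, and takes the optimal process between Gaussian states to be Gaussian. To our knowledge, the actual minimum has not been identified, even at leading order in $\varepsilon$.

Here we identify it as $\varepsilon\to0$ at any fixed horizon $T$. We treat the standard dynamics (the case $g=0$ of [7]) with free motion as the reference process, under the hypotheses of Section 2. Our main results are the following.

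**I.** The rescaled cost converges to a transport problem over phase-space couplings that contract Lebesgue measure by at most $e^{-dT}$ (Theorem 1). The lower bound covers exact and approximate terminal conditions. The matching construction has a terminal error that tends to zero in total variation.

**II.** The limit equals the Wasserstein cost if and only if the Brenier map multiplies the density by at most $e^{dT}$ almost everywhere (Theorem 2). Its coefficient is then strictly smaller than the one extrapolated from [7].

**III.** For centered one-dimensional Gaussian end states of different widths and finite limit cost, quadratic potentials do not attain the limit. They can lose by an arbitrarily large factor (Theorem 3). For expansions, they also fail to minimize the penalized problem of [8] at large penalty and small $\varepsilon$ (Theorem 4).

**IV.** For bistable traps the limit cost can be finite and yet exceed the Wasserstein cost by an arbitrarily large factor (Proposition 5). Thus no constant depending only on $T$ can correct the extrapolated formula.

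Several ingredients have a history. Liouville's theorem is a classical obstruction in plasma physics [9] and atom cooling [10]. Kazandjian, Pozzoli and Sigalotti [11] proved approximate controllability of frictionless, noiseless mechanical systems by permuting phase-space cubes, an idea that goes back to Lax [12]. They do not optimize the control cost. We also rearrange cubes, and the main work is to do so with noise present and at the optimal cost. Our limit problem belongs to the families of supermartingale [13] and simultaneous [14] transport problems. Result III is analogous to Witsenhausen's counterexample [15] and its unbounded version [16]: restricted information makes nonlinear control preferable in a linear Gaussian system.

Section 2 sets up the model and Section 3 defines the limit problem. Section 4 states and proves results I and II. Section 5 treats Gaussian end states and Section 6 treats bistable traps. One further construction is deferred to the Appendix.

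## 2 Mechanical control model

In the non-dimensional variables of [7], the state $x_t=(q_t,p_t)\in\mathbb R^{2d}$ obeys

$$
dq_t=\varepsilon\,p_t\,dt,\qquad dp_t=-\big(p_t+\varepsilon\,\partial U_t(q_t)\big)\,dt+\sqrt2\,dw_t,\qquad 0\le t\le T. \tag{1}
$$

Time is measured in Stokes times. The parameter $\varepsilon$ is the distance covered at thermal speed in one Stokes time, divided by the length scale of the end states. These states are

$$
f_\iota(q,p)=\rho_\iota(q)M(p),\qquad f_{\mathfrak f}(q,p)=\rho_{\mathfrak f}(q)M(p),\qquad M(p)=(2\pi)^{-d/2}e^{-|p|^2/2}.
$$

Throughout, $\rho_\iota$ and $\rho_{\mathfrak f}$ are continuous, strictly positive probability densities with finite second moments. They do not depend on $\varepsilon$.

A potential is *admissible* if it and its first two derivatives in $q$ are continuous in $(t,q)$, apart from finitely many jumps in time, and if (1) started from $f_\iota$ does not explode. We write $f_t$ for the law of $x_t$. The symbol $\|\cdot\|$ denotes the total variation norm, which is the $L^1$ norm for densities.

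The cost is the divergence from free motion,

$$
K=\frac{\varepsilon^2}{4}\operatorname E\int_0^T|\partial U_t(q_t)|^2\,dt .
$$

With $v=\varepsilon p$ and $u=-\varepsilon^2\partial U$, the dynamics and the rescaled cost become

$$
dq=v\,dt,\qquad dv=(u-v)\,dt+\varepsilon\sqrt2\,dw,\qquad \mathcal J:=4\varepsilon^2K=\operatorname E\int_0^T|u_t(q_t)|^2dt. \tag{2}
$$

Thus $\varepsilon\to0$ at fixed $T$ is a small noise limit.

### 2.1 Reference values of the cost

Define

$$
\bar a_t=1-\frac{\cosh(t-T/2)}{\cosh(T/2)},\qquad \Theta_T=\int_0^T\bar a_t\,dt=T-2\tanh\frac T2,
$$

$$
\xi_t=\dot{\bar a}_t+\bar a_t,\qquad h_t=\frac1{\Theta_T}\int_0^t\bar a_s\,ds .
$$

The function $\bar a$ vanishes at both ends, is positive in between, and solves $\bar a-\ddot{\bar a}=1$. Hence

$$
\xi-\dot\xi=1,\qquad \int_0^T\xi_t^2\,dt=\Theta_T,\qquad \ddot h+\dot h=\xi/\Theta_T. \tag{3}
$$

A noiseless particle moved from rest to rest along $q+(q'-q)h_t$ costs $|q'-q|^2/\Theta_T$. The associated transport cost [4] is $W_2^2/\Theta_T$, where $W_2$ is the Wasserstein distance between $\rho_\iota$ and $\rho_{\mathfrak f}$.

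The prediction of [7] involves a different profile $a$. It is determined, together with a constant $c$, by

$$
a-\ddot a=1+c\,e^{2t},\qquad a_0=a_T=0,\qquad \int_0^Te^{2t}a_t\,dt=0. \tag{4}
$$

The constant $A$ of [7] is its mean:

$$
AT=\int_0^Ta_t\,dt=T-\frac{6\tanh(T/2)}{3-\tanh^2(T/2)}<\Theta_T .
$$

For one-dimensional end states with equal means, letting $\varepsilon\to0$ at fixed $T$ in the minimum cost formula of [7, Section 6.1] gives the prediction

$$
\mathcal J\approx\frac{W_2^2}{AT}. \tag{5}
$$

At the horizon $T=5$ used in the examples of [7], $AT\approx2.079$ and $\Theta_T\approx3.027$.

## 3 Constrained transport formulation

Fix a realization of $w$. Then $(q_t,p_t-\sqrt2\,w_t)$ solves an ordinary differential equation whose vector field has divergence $-d$, because the force does not depend on $p$. The map $x_0\mapsto x_T$ is therefore injective on its domain, with Jacobian $e^{-dT}$. Changing variables and averaging over $w$ gives

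$$
\operatorname E\,\frac{\psi(x_T)}{f_\iota(x_0)}\le e^{dT}\int\psi(x)\,dx\qquad\text{for all Borel }\psi\ge0. \tag{6}
$$

In particular, $f_T\le e^{dT}\sup f_\iota$.

Let $\Pi_T$ be the set of couplings $\pi(dx,dx')$ of $f_\iota$ and $f_{\mathfrak f}$ such that

$$
\int\frac{\psi(x')}{f_\iota(x)}\,d\pi\le e^{dT}\int\psi(x')\,dx'\qquad\text{for all Borel }\psi\ge0. \tag{7}
$$

This is the backward supermartingale condition $\operatorname E_\pi[1/f_\iota(x)\mid x']\le e^{dT}/f_{\mathfrak f}(x')$. We define

$$
L_T=\inf_{\pi\in\Pi_T}\int|q'-q|^2\,d\pi, \tag{8}
$$

with $L_T=\infty$ if $\Pi_T$ is empty.

It suffices to test (7) on continuous $\psi$ of compact support. The integrand is then continuous and non-negative, so (7) passes to weak limits. Hence $\Pi_T$ is weakly compact. If it is not empty, $L_T$ is finite and attained.

## 4 Small noise limit

### 4.1 Results

**Theorem 1.** *Fix $d\ge1$, $T>0$ and end states as in Section 2.*

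*(i) Along any sequence of admissible potentials with $\varepsilon\to0$ and $f_T\to f_{\mathfrak f}$ weakly,*

$$
\liminf\mathcal J\ge L_T/\Theta_T .
$$

*(ii) If $L_T<\infty$, there are admissible potentials $U^\varepsilon$, smooth and compactly supported in $q$, such that as $\varepsilon\to0$*

$$
\|f_T-f_{\mathfrak f}\|\to0,\qquad \mathcal J\to L_T/\Theta_T .
$$

To compare $L_T$ with $W_2^2$, we use Brenier's theorem [17, Theorem 2.12]. Two probability densities with finite second moments have a unique optimal coupling for the quadratic cost. It is induced by a map $S$ that is invertible almost everywhere.

**Theorem 2.** *We have $L_T\ge W_2^2$, with equality if and only if*

$$
\rho_{\mathfrak f}(S(q))\le e^{dT}\rho_\iota(q)\qquad\text{for almost every }q. \tag{9}
$$

*For Gaussian position densities with covariances $\Sigma_\iota,\Sigma_{\mathfrak f}$, we have $L_T=W_2^2$ if $\det\Sigma_{\mathfrak f}\ge e^{-2dT}\det\Sigma_\iota$, and $L_T=\infty$ otherwise.*

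### 4.2 Lower bound and equality criterion

*Proof of Theorem 1(i).* Multiply the equation for $v$ in (2) by $\xi$ and integrate by parts. By (3),

$$
\int_0^T\xi_tu_t\,dt=q_T-q_0+\varepsilon N,\qquad N=\xi_Tp_T-\xi_0p_0-\sqrt2\int_0^T\xi_t\,dw_t .
$$

The Cauchy–Schwarz inequality gives $\Theta_T\,\mathcal J\ge\operatorname E|q_T-q_0+\varepsilon N|^2$. The laws of $(x_0,x_T)$ are tight, so $\varepsilon N\to0$ in probability. By (6), each limit point of these laws belongs to $\Pi_T$. Fatou's lemma for convergence in law completes the proof. ∎

*Proof of Theorem 2.* The inequality is immediate. If (9) holds, take $x'=(S(q),p)$. Then $1/f_\iota(x)\le e^{dT}/f_{\mathfrak f}(x')$, which implies (7).

Conversely, suppose that $L_T=W_2^2$. A minimizer of (8) then satisfies $q=S^{-1}(q')$ almost surely. Since $f_\iota(x)\le M(0)\rho_\iota(q)$, condition (7) yields

$$
M(p')\,\rho_{\mathfrak f}(q')\le e^{dT}M(0)\,\rho_\iota(S^{-1}(q'))\qquad\text{almost everywhere}.
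$$

Letting $p'\to0$ gives (9).

For Gaussians, $S$ is affine and

$$
\frac{\rho_{\mathfrak f}\circ S}{\rho_\iota}=\left(\frac{\det\Sigma_\iota}{\det\Sigma_{\mathfrak f}}\right)^{1/2}=\frac{\sup f_{\mathfrak f}}{\sup f_\iota}.
$$

If $\Pi_T$ is not empty, (7) forces the last ratio to be at most $e^{dT}$. ∎

### 4.3 Stage-by-stage construction

We now prove Theorem 1(ii). The protocol begins with an array of small harmonic lenses. These convert momentum into position, so that a potential can act separately on particles with different initial momenta. We then carry the resulting packets to their destinations. A second array of lenses converts position back into momentum, while thermal noise smooths out the packet structure.

Fix a minimizer $\pi$ of (8). We choose parameters in the following order: a large integer $R$; a number $\kappa\in(1/2,1)$; a duration $t_*<\min(1,T/8)$; small numbers $\eta,\ell,\Lambda,\omega$, with $1/\eta$ an integer; and finally $\varepsilon$. Constants $C$ depend only on $d$ and $T$. The symbols $o(1)$ and $O(\cdot)$ refer to $\varepsilon\to0$ with all other parameters fixed.

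Set $I=(-\frac12,\frac12)^d$ and $B_R=[-R,R]^{2d}$, and define

$$
m_R=1-\pi(B_R\times B_R),\qquad \delta=m_R+(1-\kappa)+\sqrt{t_*}.
$$

Finite second moments imply $R^2m_R\to0$ as $R\to\infty$.

We use three elementary facts.

- Markov evolution does not increase $\|\cdot\|$.
- If two force fields agree along a trajectory except on an event of probability $\alpha$, the path laws differ by at most $2\alpha$.
- Translating a Gaussian of covariance $s\mathbb 1$ by a vector $b$ changes it by at most $|b|/\sqrt s$.

Let $G_s$ denote convolution in $p$ with the centered Gaussian of covariance $s\mathbb 1$. The third fact gives $\|G_sf-f\|\le\sqrt{ds}$ for $f=f_\iota$ and $f=f_{\mathfrak f}$.

#### 4.3.1 Decomposition into packets

Divide phase space into the cubic cells of the grid $\eta\mathbb Z^{2d}$. For cells $Z,Z'\subset B_R$, put

$$
F_Z=\sup_Zf_\iota,\qquad V_{ZZ'}=\pi(Z\times Z')/F_Z .
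$$

Take $\eta$ so small that $\kappa F_Z\le\inf_Zf_\iota$ for all these cells. The first marginal of $\pi$ and the constraint (7) give, respectively,

$$
\sum_{Z'}V_{ZZ'}\le\eta^{2d},\qquad \sum_ZV_{ZZ'}\le e^{dT}\eta^{2d}. \tag{10}
$$

Assign $\lfloor\kappa V_{ZZ'}/(\eta\ell)^d\rfloor$ packets to the pair $(Z,Z')$. Each such packet $i$ has mass $\mu_i=\kappa F_Z(\eta\ell)^d$. Its source and target boxes are

$$
(c_i+\eta I)\times(b_i+\ell I)\subset Z,\qquad (c_i'+\eta I)\times e^{-T}(b_i'+\ell I)\subset Z',
$$

where $c_i,c_i'$ are the position centers of the cells.

Put $\ell'=\kappa^{-1/(2d)}\ell>\ell$. For small $\ell$,

$$
\lfloor\eta/\ell'\rfloor^d\ge\kappa(\eta/\ell)^d,\qquad \lfloor e^T\eta/\ell'\rfloor^d\ge\kappa(e^T\eta/\ell)^d .
$$

By (10), we can therefore choose $b_i,b_i'$ so that the source boxes are pairwise disjoint and the target boxes are pairwise disjoint, even with $\ell$ replaced by $\ell'$.

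Let $g$ and $g'$ be the densities obtained by spreading each mass $\mu_i$ uniformly over its source box and its target box. Then $g\le f_\iota$. The mass assigned to $(Z,Z')$ is at most $\kappa^2\pi(Z\times Z')$ and tends to this value as $\ell\to0$. For small $\ell$ we thus have $1-\sum_i\mu_i\le3\delta$, and

$$
\|g-f_\iota\|\le3\delta,\qquad \|G_sg-g\|\le C\delta\quad\text{for }s\le2e^2t_*. \tag{11}
$$

The density $g'$ need not be close to $f_{\mathfrak f}$, but its smoothed version is. Let a bar denote averaging over cells. We have $\bar g'\le\bar f_{\mathfrak f}$, so $\|\bar g'-\bar f_{\mathfrak f}\|\le3\delta$. Within each cell, $g'$ and $\bar g'$ are independent of $q$ and have the same mass. The third fact gives $\|G_sg'-G_s\bar g'\|\le\eta\sqrt{d/s}$. Also, $\bar f_{\mathfrak f}\to f_{\mathfrak f}$ in $L^1$ as $\eta\to0$. Hence, for $\eta$ below a threshold independent of $\ell$,

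$$
\|G_sg'-f_{\mathfrak f}\|\le C\delta\qquad\text{for }t_*/16\le s\le2t_*. \tag{12}
$$

#### 4.3.2 Harmonic lenses

Put $\zeta=\varepsilon^{1/6}$. On each of the intervals $[0,t_*]$ and $[T-t_*,T]$ we use the amplitude–phase description of an oscillator [18]. Given a smooth $r_t>0$, define

$$
\dot\phi=\frac{\eta\,\zeta^5e^{-t}}{r^2},\qquad k=\dot\phi^2-\frac{\ddot r+\dot r}{r}.
$$

Then $r\cos\phi$ and $r\sin\phi$ solve $\ddot q+\dot q=-kq$. We require $(r,\phi)$ to run from $(\eta,0)$ to $(\zeta,\pi/2)$ on the first interval, and from $(\zeta,\pi/2)$ to $(\eta,2\pi)$ on the second.

To arrange this, take

$$
r=r_*+(\eta-r_*)\chi_1+(\zeta-r_*)\chi_2,\qquad 0<r_*\le\zeta\le\eta .
$$

Here $\chi_1,\chi_2$ are fixed smooth functions with values in $[0,1]$ and disjoint supports, and both vanish on the middle third of the interval. The function $\chi_1$ equals one on the quarter adjacent to $0$ or $T$. The function $\chi_2$ equals one near the other end.

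The total change of $\phi$ depends continuously on $r_*$. It is $O(\zeta^3)$ at $r_*=\zeta$ and diverges as $r_*\to0$, so some $r_*$ gives the required change. The contribution of the middle third then shows that $r_*^2\ge t_*\eta\zeta^5e^{-T}/(6\pi)$. Therefore $r\dot\phi^2=O(\zeta^{5/2})$, and

$$
r\le\eta,\qquad |k|\,r\le C\eta/t_*^2+o(1).
$$

Choose $\Psi\in C_c^\infty(I)$ equal to $|y|^2/2$ on $\frac{1+\kappa}2I$. Apply the gradient force

$$
u_t(q)=-k_tr_t\sum_c(\partial\Psi)\Big(\frac{q-c}{r_t}\Big), \tag{13}
$$

where $c$ runs over the distinct position centers of the cells in $B_R$. The supports are disjoint. Thus $|u|\le C_{\kappa,t_*}\eta+o(1)$ everywhere.

First follow a particle under the untruncated force $-k(q-c)$. Introduce coordinates $(y,z)$ by

$$
q-c=r\,(y\cos\phi+\zeta z\sin\phi),\qquad v=\frac{\dot r}{r}(q-c)+r\dot\phi\,(-y\sin\phi+\zeta z\cos\phi).
$$

Variation of constants gives

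$$
dy=-\zeta\sqrt2\,e^t\frac r\eta\sin\phi\,dw,\qquad dz=\sqrt2\,e^t\frac r\eta\cos\phi\,dw. \tag{14}
$$

At the ends of the two intervals, the coordinates reduce to

$$
\begin{aligned}
(q,p)&=(c+\eta y,\;e^{-t}z),&&t=0,\ T,\\
(q,v)&=(c+\zeta^2z,\;-\eta\zeta^4e^{-t}y),&&t=t_*,\ T-t_*.
\end{aligned} \tag{15}
$$

Suppose that $(y,z)$ starts uniformly distributed on $I\times(b+\ell I)$. By (14), the increment of $y$ and the quantity $\zeta z$ tend to zero in probability, uniformly in time. The particle therefore stays where (13) equals $-k(q-c)$, except with probability at most $1-\kappa^d+o(1)$.

The increments in (14) are independent of the starting point, and translations are continuous in $L^1$. Dropping the increment of $y$ thus changes the final law by $o(1)$. Up to an error $C\delta+o(1)$, a lens simply convolves the law of $z$ with a centered Gaussian of variance

$$
2\int e^{2t}(r/\eta)^2\cos^2\phi\,dt .
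$$

For the first lens, this variance is at most $2e^2t_*$. For the second, the variance added to $p=e^{-T}z$ lies in $[t_*/16,2t_*]$. The lower estimate holds because $r=\eta$ and $\cos\phi\to1$ on the last quarter of the interval.

Call a *stored packet at $\gamma$ at time $t$* the law of

$$
(q,v)=(\gamma+\zeta^2\tilde z,\,-\eta\zeta^4e^{-t}y),\qquad (y,\tilde z)\text{ uniform on }I\times\ell I .
$$

Equations (11), (12) and (15) give two statements, each with error at most $C\delta+o(1)$.

- The first lens maps $f_\iota$ to the sum of stored packets at $c_i+\zeta^2b_i$, with masses $\mu_i$.
- The second lens maps the sum of stored packets at $c_i'+\zeta^2b_i'$, with masses $\mu_i$, to $f_{\mathfrak f}$.

#### 4.3.3 Transport of the stored packets

Let $\gamma_i$ be a piecewise smooth $C^1$ path on $[t_*,T-t_*]$ from $c_i+\zeta^2b_i$ to $c_i'+\zeta^2b_i'$, with zero velocity at both ends. If packet $i$ feels the uniform force $u_i=\ddot\gamma_i+\dot\gamma_i$, then

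$$
\begin{aligned}
v_t-\dot\gamma_i&=-\eta\zeta^4e^{-t}y+O(\zeta^6),\\
q_t-\gamma_i&=\zeta^2\tilde z-\eta\zeta^4(e^{-t_*}-e^{-t})\,y+O(\zeta^6).
\end{aligned} \tag{16}
$$

The remainders are $\zeta^6$ times fixed Gaussian processes independent of $(y,\tilde z)$.

The storage coordinates at time $T-t_*$ thus differ from $(y,\tilde z)$ by a linear map tending to the identity and an independent translation tending to zero. Up to $o(1)$ in norm, the result is a stored packet at the end point. Moreover, with probability tending to one, the particle stays throughout in $\gamma_i+\zeta^2\ell''I$, where $\ell''=(\ell+\ell')/2$.

It remains to choose the paths, together with a single gradient force that equals $u_i$ on each of these moving cubes.

*Spreading and regrouping.* Take $\Lambda\le\eta/(4e^TR)$. On $[t_*,2t_*]$ set $\gamma_i=c_i+\lambda_tb_i$, where $\lambda$ increases from $\zeta^2$ to $\Lambda$ along a fixed smooth step profile that is flat at both ends.

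The cubes $\gamma_i+\zeta^2\ell'I$ are disjoint for small $\varepsilon$. Indeed, if $c_i=c_j$ and $i\ne j$, then $|b_i-b_j|_\infty\ge\ell'$. If $c_i\ne c_j$, the centers are at least $\eta/2$ apart. Choose $\chi\in C_c^\infty(\ell'I)$ equal to one on $\ell''I$, and set

$$
u_t(q)=\partial_q\sum_iu_i\cdot(q-\gamma_i)\;\chi\big((q-\gamma_i)/\zeta^2\big).
$$

Then $|u|\le C'\Lambda$, with $C'$ independent of $\Lambda$ and $\varepsilon$. On $[T-2t_*,T-t_*]$ use the same construction with $c_i',b_i'$, and with $\lambda$ decreasing from $\Lambda$ to $\zeta^2$.

*Main displacement.* The points $X_i=c_i+\Lambda b_i$ are distinct, as are the points $Y_i=c_i'+\Lambda b_i'$. On $[2t_*,T-2t_*]$ start from the paths

$$
\gamma_i^0(t)=X_i+(Y_i-X_i)\,h_{t-2t_*},
$$

where $h$ is computed for the horizon $T-4t_*$.

These paths may meet, and two packets at the same position cannot receive different forces. However, $\gamma_i^0-\gamma_j^0$ is affine in $h$ and nonzero at both ends, and $\dot h>0$ in between. Each pair therefore meets at most once, and does so with different velocities. Let $n$ be the number of meeting times.

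At each meeting time $t_c$, let $l_i$ solve $\ddot l_i+\dot l_i=0$ with the position and velocity of $\gamma_i^0$. Fix a smooth cutoff $\chi_0$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For every $i$ and $|t-t_c|\le\omega$, put

$$
\gamma_i=\gamma_i^0+\chi_0\Big(\frac{t-t_c}\omega\Big)(l_i-\gamma_i^0).
$$

Elsewhere put $\gamma_i=\gamma_i^0$. The derivatives of $l_i-\gamma_i^0$ of order $m=0,1,2$ are bounded by $CR|t-t_c|^{2-m}$. For small $\omega$, the windows are disjoint, no new meetings arise, and $|u_i|\le CR$.

All the $u_i$ now vanish for $|t-t_c|\le\omega/2$. Outside these shorter windows, the paths are separated by more than $2\varrho$, for some $\varrho>0$ independent of $\varepsilon$. The force

$$
u_t(q)=\partial_q\sum_iu_i\cdot(q-\gamma_i)\;\chi_0\big(|q-\gamma_i|/\varrho\big)
$$

equals $u_i$ within distance $\varrho/2$ of $\gamma_i$ at all times of this stage. It satisfies $|u|\le CR$ everywhere.

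#### 4.3.4 Total error and cost

Composing the stages gives

$$
\limsup_{\varepsilon\to0}\|f_T-f_{\mathfrak f}\|\le C\delta .
$$

The mass sent from $Z$ to $Z'$ is at most $\pi(Z\times Z')$, and $X_i,Y_i$ lie in the position projections of these cells. Minkowski's inequality yields

$$
\sum_i\mu_i|Y_i-X_i|^2\le\big(\sqrt{L_T}+2\sqrt d\,\eta\big)^2 .
$$

During the main displacement, the actual path law is within $C\delta+o(1)$ of the sum of the ideal packet laws (16), and $|u|\le CR$. In the other stages we use the uniform bounds on $u$. Altogether,

$$
\limsup_{\varepsilon\to0}\mathcal J\le\frac{(\sqrt{L_T}+2\sqrt d\,\eta)^2}{\Theta_{T-4t_*}}+CR^2(\delta+n\omega)+2(C_{\kappa,t_*}\eta)^2+2(C'\Lambda)^2 .
$$

Choose $R$ so that $R^2m_R$ is small. Then choose $\kappa$ and $t_*$ so that $R^2\delta$ is small and $\Theta_{T-4t_*}$ is close to $\Theta_T$. Finally choose $\eta,\ell,\Lambda,\omega$ in turn. Both the terminal error and the excess over $L_T/\Theta_T$ become arbitrarily small. A diagonal choice, together with part (i), proves Theorem 1(ii). ∎

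## 5 Gaussian case

### 5.1 Results

Let $d=1$, and let the position densities be centered Gaussians with standard deviations $\sigma_\iota,\sigma_{\mathfrak f}$. Put $\Delta=\sigma_{\mathfrak f}-\sigma_\iota$. By Theorems 1 and 2, the limit cost is $\Delta^2/\Theta_T$ whenever $\sigma_{\mathfrak f}\ge e^{-T}\sigma_\iota$.

Define $H$ as the infimum of $\liminf\mathcal J$ over sequences of admissible *quadratic* potentials with $\varepsilon\to0$ and $f_T\to f_{\mathfrak f}$ weakly. Quadratic protocols are thus allowed a vanishing terminal error too.

**Theorem 3.** *Suppose that $\Delta\ne0$ and $\sigma_{\mathfrak f}\ge e^{-T}\sigma_\iota$.*

*(i) $H>\Delta^2/\Theta_T$.*

*(ii) If $\Delta>0$, then*

$$
H\ge\frac{\Delta^2}{\Theta_T}+\frac{\pi^4}{T^4}\left(\sqrt{\frac{\sigma_{\mathfrak f}^2-\sigma_\iota^2}2}-\sigma_{\mathfrak f}\sqrt T\right)_+^2 .
$$

*(iii) If $\vartheta:=e^{2T}\sigma_{\mathfrak f}^2/\sigma_\iota^2-1<T/2$, then $H\ge3\sigma_\iota^2/(32\,\vartheta^3)$.*

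*(iv) At fixed $T$ and $\sigma_\iota$, $\ \liminf_{\Delta\to0}H/\Delta^2\ge1/(AT)$.*

Since $\Theta_T\sim T^3/12$ as $T\to0$, part (ii) shows that quadratic potentials lose a factor of order at least $1/T$ in a fast expansion. By (iii), the loss is also unbounded at every fixed horizon, as $\sigma_{\mathfrak f}\downarrow e^{-T}\sigma_\iota$.

Part (iv) accounts for the constant in (5): it is a lower bound within the quadratic class. At $T=5$, small changes of width cost at least $1.45$ times the optimum in that class.

The gap also appears in a problem without any terminal tolerance. Up to the factor $4\varepsilon^2$, the functional of [8] is

$$
\mathcal J_\mu=\mathcal J+\mu\int f_T\ln\frac{f_T}{f_{\mathfrak f}},\qquad\mu>0 .
$$

**Theorem 4.** *Let $\Delta>0$ and $T>0$. Then*

$$
\sup_{\mu>0}\ \limsup_{\varepsilon\to0}\ \inf_U\mathcal J_\mu\le\frac{\Delta^2}{\Theta_T},\qquad \lim_{\mu\to\infty}\ \liminf_{\varepsilon\to0}\ \inf_{U\ \mathrm{quadratic}}\mathcal J_\mu\ge H .
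$$

*In particular, for each sufficiently large $\mu$ and all sufficiently small $\varepsilon$, no quadratic potential minimizes $\mathcal J_\mu$. The ratio of the two infima is unbounded over $(T,\mu,\varepsilon)$.*

### 5.2 Analysis of quadratic protocols

*Proof of Theorem 3.* We may assume $H<\infty$. By a diagonal argument, choose a sequence with $\mathcal J\to H$. Removing the constant part of the force centers the process, preserves its covariances and does not increase the cost. So we take $u=-k_tq$. The process is Gaussian, and weak convergence of $f_T$ implies convergence of its covariance.

The moments $Q=\operatorname Eq^2$, $\Gamma=\operatorname Eqp$ and $P=\operatorname Ep^2$ obey

$$
\dot Q=2\varepsilon\Gamma,\qquad\dot\Gamma=\varepsilon P-\Gamma-kQ/\varepsilon,\qquad\dot P=2-2P-2k\Gamma/\varepsilon .
$$

The determinant $D=QP-\Gamma^2$ therefore satisfies $\dot D=2Q-2D$, whatever the control. It follows that

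$$
2\int_0^Te^{2t}Q_t\,dt\longrightarrow e^{2T}\sigma_{\mathfrak f}^2-\sigma_\iota^2. \tag{17}
$$

This identity is the extra constraint that quadratic potentials must meet.

The process $\tilde q_t=q_t-\varepsilon\sqrt2\int_0^t(1-e^{s-t})\,dw_s$ solves $\ddot{\tilde q}+\dot{\tilde q}=u$. Its end positions are $q_0$ and $q_T+O(\varepsilon)$, and its end velocities are $O(\varepsilon)$, all in mean square. After subtracting a cubic polynomial with coefficients $O(\varepsilon)$, we can write

$$
q_t=q_0+(q_T-q_0)h_t+z_t+O(\varepsilon),\qquad u_t=\frac{q_T-q_0}{\Theta_T}\,\xi_t+\ddot z_t+\dot z_t+O(\varepsilon),
$$

where $z$ and $\dot z$ vanish at both ends. By (3), $\int_0^T\xi\,(\ddot z+\dot z)\,dt=\int_0^T\dot z\,dt=0$. Hence

$$
\mathcal J=\frac{\operatorname E(q_T-q_0)^2}{\Theta_T}+\operatorname E\int_0^T(\ddot z^2+\dot z^2)\,dt+o(1). \tag{18}
$$

Also, $q_t-q_0=\int_0^t(1-e^{s-t})u_s\,ds+O(\varepsilon)$. Thus, uniformly in $t$,

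$$
\operatorname E(q_t-q_0)^2\le Ht^3/3+o(1). \tag{19}
$$

(i) Equation (18) gives $H\ge\Delta^2/\Theta_T$. If equality holds, the correlation of $q_0$ and $q_T$ tends to one, and $z\to0$ in mean square. Then $Q\to s^2$ in $L^1(0,T)$, where $s_t=\sigma_\iota+\Delta h_t$. After an integration by parts, (17) becomes $\int_0^Te^{2t}s_t\dot s_t\,dt=0$. This is impossible, because $s$ is positive and strictly monotone.

(ii) By (17), $\liminf\int_0^TQ_t\,dt\ge(\sigma_{\mathfrak f}^2-\sigma_\iota^2)/2$. Minkowski's inequality gives

$$
\Big(\int_0^TQ_t\,dt\Big)^{1/2}\le\sigma_{\mathfrak f}\sqrt T+\Big(\operatorname E\int_0^Tz^2dt\Big)^{1/2}+o(1).
$$

The Poincaré inequality, applied to $z$ and $\dot z$, gives $\int\ddot z^2\ge(\pi/T)^4\int z^2$. Inserting these estimates into (18) proves the claim.

(iii) By (19), $Q_t\ge\sigma_\iota^2/4-o(1)$ for $t\le\min(t_1,T)$, where $t_1=(3\sigma_\iota^2/(4H))^{1/3}$. Then (17) gives $2\vartheta\ge\min(t_1,T)$. Since $2\vartheta<T$, we obtain $t_1\le2\vartheta$, which is the claim.

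(iv) We may restrict to values of $\Delta$ for which $H\le\Delta^2/(AT)$. Put $s_t=\operatorname E(q_tq_0)/\sigma_\iota$. Then $\ddot s+\dot s=\operatorname E(u_tq_0)/\sigma_\iota$, so $\int(\ddot s+\dot s)^2\le\mathcal J$. The end values of $\dot s$ tend to zero. By (19),

$$
Q_t=\sigma_\iota^2+2\sigma_\iota(s_t-\sigma_\iota)+O(\Delta^2)+o(1).
$$

The terminal condition and (17) now give $\int\dot s=\Delta$ and $\int e^{2t}\dot s=0$, both up to $O(\Delta^2)+o(1)$. For the profile $a$ in (4), integration by parts yields

$$
\int_0^T(\ddot s+\dot s)(\dot a+a)\,dt=\int_0^T\dot s\,(1+ce^{2t})\,dt+o(1)=\Delta+O(\Delta^2)+o(1).
$$

It also yields $\int(\dot a+a)^2=\int a(a-\ddot a)=AT$. By the Cauchy–Schwarz inequality, $H\ge(\Delta+O(\Delta^2))^2/(AT)$. ∎

*Proof of Theorem 4.* Appendix A constructs protocols with $\mathcal J\to\Delta^2/\Theta_T$ whose terminal relative entropy tends to zero. This gives the first inequality.

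If the second failed, there would be quadratic protocols with $\mu\to\infty$, $\varepsilon\to0$ and $\mathcal J_\mu\le H'<H$. Their terminal relative entropy would tend to zero, so $f_T\to f_{\mathfrak f}$ by Pinsker's inequality. This contradicts the definition of $H$. The last two assertions follow from Theorem 3(i) and (ii). ∎

## 6 Applications to bistable traps

### 6.1 Erasure of a bit

In one dimension, $S$ is continuous and maps median to median. Let $\rho_\iota$ describe a symmetric double well with its barrier at $q_b$, and $\rho_{\mathfrak f}$ a symmetric single well centered at $q_w$. Then $S(q_b)=q_w$. By Theorem 2,

$$
L_T>W_2^2\qquad\text{whenever}\qquad T<\ln\frac{\rho_{\mathfrak f}(q_w)}{\rho_\iota(q_b)} .
$$

When the peak densities are comparable, the right-hand side is the barrier height in thermal units, up to an additive constant. The horizon needed to reach the Wasserstein cost thus grows at least linearly with the barrier that protects the bit.

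### 6.2 Exchange of a narrow and a wide well

**Proposition 5.** *Let $\rho_\iota$ be the equal mixture of a Gaussian with mean $-1$ and standard deviation $s$, and a Gaussian with mean $1$ and standard deviation $s^2$. Let $\rho_{\mathfrak f}(q)=\rho_\iota(-q)$. For every fixed $T>0$, as $s\to0$,*

$$
W_2\to0,\qquad L_T\to4 .
$$

*Proof.* Both densities converge in $W_2$ to $\frac12(\delta_{-1}+\delta_1)$. The reflection $x'=(-q,p)$ satisfies $f_{\mathfrak f}(x')=f_\iota(x)$, so its coupling belongs to $\Pi_T$. Its cost tends to $4$.

For the lower bound, let $E=\{|q'+1|\le s^{5/3},\ |p'|\le s^{-1/3}\}$. This set has area $4s^{4/3}$, and its $f_{\mathfrak f}$-mass tends to $1/2$. For small $s$ we have $f_\iota\le1/s$ on $\{q<0\}$. By (7), every $\pi\in\Pi_T$ satisfies

$$
\pi(q<0,\ x'\in E)\le4e^Ts^{1/3}.
$$

Any limit of the position couplings therefore gives zero mass to $(-1,-1)$. It must exchange the two points, so $\liminf L_T\ge4$. ∎

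Classical transport would only adjust the width of each well. At small noise and fixed horizon, a mechanical protocol must instead exchange almost all of their contents.

## 7 Conclusions and outlook

At small noise and fixed horizon, Liouville's theorem is the only leading-order restriction that position-dependent control adds to a Schrödinger bridge, provided that a vanishing terminal error is allowed. The extrapolated formula (5) departs from this limit in both directions. It overestimates the cost when (9) holds and the end states differ. It can underestimate the cost by any factor when (9) fails. The quadratic extremals of [7, 8] remain solutions of the stationarity equations, but Theorem 4 shows that this does not ensure global optimality.

Our lower bounds apply to exact terminal conditions. We have not proved that the upper bound can be attained with $f_T=f_{\mathfrak f}$ exactly. Nor do we obtain a rate in $\varepsilon$, so the gain available at a value such as $\varepsilon=0.2$ remains to be estimated. The potentials we construct have spatial features that shrink with $\varepsilon$, and a numerical search would have to resolve them.

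Two other regimes lie outside our results. One is the joint limit with $T$ of order $\varepsilon^{-2}$, for which the multiscale expansion was derived. The other is the model of [7] with positive momentum coupling. There the force itself changes phase-space volume, so the derivation of (6) no longer applies.

## Appendix A Expansion with vanishing terminal relative entropy

We use the setting of Section 5 with $\Delta>0$. The protocol expands along the profile $h$, which cools the momentum. It then restores the temperature with a short kick that oscillates rapidly in space.

*Expansion.* Fix $t_*\in(0,T)$ and put $T'=T-t_*$. Let $s_t=\sigma_\iota+\Delta h_t$, with $h$ computed for the horizon $T'$. On $[0,T']$ apply $u=(\ddot s+\dot s)q/s$. The variable $\tilde p=p-\dot sq/(\varepsilon s)$ satisfies

$$
d\tilde p=-(1+\dot s/s)\,\tilde p\,dt+\sqrt2\,dw,\qquad d(q/s)=\varepsilon\,(\tilde p/s)\,dt .
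$$

Thus $q_t=s_tq_0/\sigma_\iota+O(\varepsilon)$, and the cost tends to $\Delta^2/\Theta_{T'}$. The process $\tilde p$ is independent of $q_0$. Since $\dot s\ge0$, its variance $\nu$ at time $T'$ lies in $(0,1]$. At that time $p=\tilde p$, so the Gaussian law $f_{T'}$ converges in norm to $\rho_{\mathfrak f}\otimes\mathcal N(0,\nu)$.

*Kick.* Let $F$ be smooth with period one. Apply $u=F(q/\varepsilon^{3/2})$ on $[T',T'+\varepsilon]$, and no force afterwards. The additional cost is at most $\varepsilon\sup F^2$. During the kick, $q$ changes by $O(\varepsilon^2)$ and $p$ changes by $F(q_{T'}/\varepsilon^{3/2})+o(1)$, in probability.

The subsequent free motion adds a uniformly non-degenerate Gaussian vector to $(q/\varepsilon,p)$. Hence errors of size $o(\varepsilon)$ in position and $o(1)$ in momentum after the kick change $f_T$ by $o(1)$ in norm.

Write $q_{T'}=\varepsilon^{3/2}(n+Y)$, with $n$ an integer and $Y\in[0,1)$. Up to $o(1)$ in norm, $Y$ is uniform and $n,Y,p_{T'}$ are independent. Replace the position after the kick by $\varepsilon^{3/2}(n+Y')$, where $Y'$ is an independent uniform variable. This is an error of size $o(\varepsilon)$, and it makes the position independent of the momentum. The remaining displacement is $O(\varepsilon)$ and independent of that position. Therefore

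$$
f_T\longrightarrow\rho_{\mathfrak f}\otimes\operatorname{Law}\Big(e^{-t_*}\big(\sqrt\nu\,N+F(Y)\big)+\sqrt{1-e^{-2t_*}}\,N'\Big) \tag{20}
$$

in norm, where $N,N'$ are standard Gaussians and $N,N',Y$ are independent. The second moments converge too, because the kick imparts a bounded impulse.

Choose $F$ close in $L^2(0,1)$ to the quantile function of $\mathcal N(0,1-\nu)$. The limit (20) is then close to $f_{\mathfrak f}$, both in norm and in second moments. A diagonal choice with $t_*\to0$ gives protocols for which $\mathcal J\to\Delta^2/\Theta_T$, $\|f_T-f_{\mathfrak f}\|\to0$, and the second moments converge.

*Relative entropy.* Since $\ln f_{\mathfrak f}$ is quadratic, $\int f_T\ln f_{\mathfrak f}\to\int f_{\mathfrak f}\ln f_{\mathfrak f}$. By (6), $f_T\le b:=e^T\sup f_\iota$. Fatou's lemma, applied to $f_T\ln(b/f_T)\ge0$, gives

$$
\limsup\int f_T\ln f_T\le\int f_{\mathfrak f}\ln f_{\mathfrak f}.
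$$

Hence $\int f_T\ln(f_T/f_{\mathfrak f})\to0$. ∎
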